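# Conformal Bands for Latent Treatment-Effect Curves Without Recovery Sets: The Minimax Excess Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction band for a new subject's latent treatment-effect curve must be calibrated on $m$ subjects, each seen through $r$ noisy randomized visits. The existing finite-sample construction encloses every calibration curve in a recovery set and pays for that set's radius. We remove the recovery sets and the assumption of an exact finite dictionary. Our band has finite-sample coverage on all of $[0,1]^d$ under exchangeability, a conditional second-moment bound, and a Hölder bound of any order $\beta_0\in(0,1]$. Suppose the curves have unknown smoothness $\beta\ge\beta_0$ and visit covariates can be chosen. For conditionally independent or bounded noise, the cutoff exceeds the latent-label oracle, taken at a fixed coverage slack, by order
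$$(r\log m)^{-\beta/(2\beta+d)}+(mr)^{-\beta_0/(2\beta_0+d)}.$$
A lower bound over all sequential designs and all valid bands matches this rate up to constants when $\log^2r\lesssim m\le\exp(r^{d/(4\beta+d)})$. Recovery sets cannot attain it, even when the smoothness is known. For exogenous covariates and $m$ a sufficiently large power of $r$, the optimal order is instead $(\log r/r)^{\beta/(2\beta+d)}$.

## 1 Introduction

Repeated randomization supports two different tasks. One is to recover a given subject's treatment-effect curve. The other is to learn how far such curves typically fall from their predictions. A prediction band needs only the second, and we show that it is strictly easier.

The closest work is Anonymous (2026), whose personal conformal theorem (Theorem 2 there) goes through the first task. It assumes that the curves lie in a known finite dictionary and that each subject has a valid recovery set. It then ranks the worst-case scores over these sets. An approximate dictionary requires error envelopes supplied by the user. The reported bands are about twice the oracle width with 128 recovery visits, and that paper does not determine how much inflation is necessary. We retain its model, predictor and coverage statement, and settle the order of the inflation.

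Table 1: Excess width at $\beta$-smooth laws when coverage is required for all $\beta_0$-Hölder laws. Section 3 gives the ranges of $m$.

| Construction | Visit covariates | Order of excess width |
|---|---|---|
| Recovery sets | Any | At least $r^{-\beta_0/(2\beta_0+d)}$ |
| Sequential audit | Chosen | At most $r^{-\beta/(2\beta+d)}+(mr)^{-\beta_0/(2\beta_0+d)}$ |
| Audit and signed calibration | Chosen | $(r\log m)^{-\beta/(2\beta+d)}+(mr)^{-\beta_0/(2\beta_0+d)}$, optimal |
| Moment audit | Exogenous | $(\log r/r)^{\beta/(2\beta+d)}$, optimal |

Other conformal methods for unobserved targets use dispersive noise (Einbinder et al., 2024), Gaussian errors on scalar effects (Kaul and Gordon, 2024), a deconvolution kernel (Cohen et al., 2025), or a specified forward model (Zheng et al., 2026). Here the target is a whole curve and the noise law is unknown.

The first obstacle is that a single subject's score can be learned only to order $r^{-\beta/(2\beta+d)}$. We therefore form a signed statistic whose expectation approximates the indicator that the score exceeds a threshold. Its recursion adapts the interleaving of amplification and error reduction in the quantum search algorithm of Høyer et al. (2003), although it uses only ordinary observations. Vinayak et al. (2019) found an effective sample size $r\log m$ for populations of Bernoulli parameters. Our result obtains this gain for the supremum of a nonparametric curve.

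The second obstacle is that honest inference for one curve cannot adapt to unknown smoothness (Low, 1997; Hoffmann and Nickl, 2011). Replication is known to help estimate regularity (Golovkine et al., 2022). We use it to audit the dictionary with a finite-sample error bound, through a switching rule from quickest search (Lai et al., 2011).

The lower bounds use moment matching (Lepski et al., 1999; Wu and Yang, 2019). A supermartingale bound for the complex extension of the mixture likelihood makes that argument valid for sequential designs.

## 2 Targets and methods

### 2.1 Model and inferential target

We condition throughout on an independent fitting sample. Subject $i$ has a latent effect curve $\tau_i$ on $\mathcal U=[0,1]^d$. A frozen rule, such as FPCA score prediction, turns the subject's history into a continuous center $c_i$ and a continuous scale $s_i$. We normalize the scale floor so that $s_i\ge1$. The latent score and the reported band are
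$$S_i=\|(\tau_i-c_i)/s_i\|_\infty,\qquad \mathcal C(u)=[c_{m+1}(u)\pm\widehat q\,s_{m+1}(u)].$$

Each of the first $m$ subjects has at most $r$ further visits. Visit $t$ has a covariate value, or query, $U_t\in\mathcal U$. Treatment is then randomized, and $Q_t$ denotes the augmented inverse-propensity weighted label. The investigator chooses the queries sequentially, except in Section 3.2.

**Assumption 1 (Subjects).** The $m+1$ subjects, each comprising a curve, center, scale and response mechanism, are exchangeable. Given the subjects, each block of visits is driven by its own subject's mechanism and by randomness independent of the other blocks.

**Assumption 2 (Labels).** Given the subject, the earlier visits and $U_t$, the label $Q_t$ has mean $\tau_i(U_t)$ and second moment at most a known $\sigma^2$.

**Assumption 3 (Continuity).** For known $\beta_0\in(0,1]$ and $H_0>0$, $|\tau_i(u)-\tau_i(u')|\le H_0|u-u'|_\infty^{\beta_0}$.

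The mean identity in Assumption 2 follows from sequential randomization and centered innovations (Anonymous, 2026, Proposition 6). The noise may be skewed, serially dependent and subject-specific. The next condition is optional.

**Assumption 4 (Stable labels).** The conditional law in Assumption 2 depends only on the subject and $U_t$.

This holds for independent, identically distributed innovations with fixed propensities and frozen regressions. It can also be arranged whenever $|Q_t|\le\sigma$, under any serial dependence: round $Q_t$ randomly to $\pm\sigma$, preserving its mean. Put $L=\log m$ if Assumption 4 is used, and $L=1$ otherwise.

Fix a miscoverage level $\gamma\le1/4$ and a slack $0<\varepsilon\le\gamma/2$. Set $\eta=\varepsilon/9$ and $\ell=\log(1/\eta)$. For independent subjects with law $P$, the benchmark $q_P$ is the $(1-\gamma+\varepsilon)$-quantile of $S_i$. The slack takes the place of the recovery-error budget in the earlier construction.

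Write $\Sigma(\beta,H)$ for the usual Hölder ball. Fix an integer $k\ge1$, the largest smoothness to which the band will adapt. Constants $c,C$ depend only on $(d,k,\beta_0,H_0,\sigma)$ unless stated otherwise, and $C_0$ is a sufficiently large constant of this kind.

### 2.2 Auditing the dictionary

Partition $\mathcal U$ into $n^d$ congruent cubic cells. Let $\Pi_n$ be the $L^2$ projection onto functions that are polynomials of degree less than $k$ on each cell. Define
$$h_j=2^jC_0\max\Big\{\Big(\frac{\ell^3\log m}{r}\Big)^{1/2},\ (\eta^2mr)^{-\beta_0/(2\beta_0+d)}\Big\},\qquad n_j=\Big\lfloor\Big(\frac{rLh_j^2}{C_0\ell^3}\Big)^{1/d}\Big\rfloor \tag{1}$$
for $j=0,\dots,J$, where $J$ is the last index with $h_J\le1$. We require
$$m\ge C_0\eta^{-2}\log^2(r/\eta). \tag{2}$$
If (2) fails or $h_0>1$, set $\widehat q=\infty$. Otherwise assign to level $j$ its own group of
$$m_j=\Big\lfloor \frac m{4(J+1)}+\frac m{2^{j+3}}\Big\rfloor$$
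audit subjects. This leaves $m'\ge m/2$ calibration subjects.

At level $j$, a batch of $O(h_j^{-2})$ visits estimates $(\tau_i-\Pi_{n_j}\tau_i)(u)$ at a given point $u$ within $h_j$, with conditional probability at least $7/8$ (Appendix A). Let $T_j$ be the number of batches that fit into $r$ visits. For each audit subject, run the following walk.

1. Start at zero and draw $u$ uniformly from $\mathcal U$.
2. After each batch, step up by one if the absolute estimate exceeds $2h_j$. Otherwise step down by one.
3. Draw a new $u$ whenever the walk reaches a new minimum.

The level *passes* if all its walks end at or below $-T_j/2$. Select the smallest passing level and write $h,n$ for its parameters. If none passes, set $\widehat q=\infty$.

### 2.3 Signed calibration

For a set $\mathcal B$ of cells, let $M_i(\mathcal B)$ be the supremum of $|\Pi_n\tau_i-c_i|/s_i$ over those cells. Write $M_i$ for the supremum over all cells. Lemma 1 supplies a routine $\operatorname{Est}(\mathcal B,\delta)$ that estimates $M_i(\mathcal B)$ within $h$, except with probability $\delta$. Every call uses new visits.

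Put $R=\lceil\log_2(1/\eta)\rceil$. If Assumption 4 is not used, or if $m<64^{3R}$, use the direct statistic
$$\widehat F_i(t)=\mathbf 1\{\operatorname{Est}(\text{all cells},\eta^2)>t\}.$$

Otherwise, let $K$ be the largest integer with $V:=64^{R2^K}\le m^{1/3}$. Cover the cells by $4^K$ nonempty groups $\mathcal B_g$, each of size at most $\lceil n^d/4^K\rceil$. Set $\delta_l=\eta2^{-l-1}/R$. A *run of depth $l$* returns a group index and a function of $t$:

- At depth zero, draw $g$ uniformly. Return $g$ and $W_0(t)=\mathbf 1\{\operatorname{Est}(\mathcal B_g,\delta_0)>t\}$.
- At depth $l\ge1$, make two runs of depth $l-1$, with outputs $(g,W')$ and $(g'',W'')$. Return $g$ and
$$W_l(t)=4W'(t)\{1-W''(t)\}\,\mathbf 1\{\operatorname{Est}(\mathcal B_g,\delta_l)>t\}. \tag{3}$$

The queries do not depend on $t$. Make $R$ separate runs at each depth $0,\dots,K$ and put
$$\widehat F_i(t)=1-\prod_{a=1}^R\prod_{l=0}^K\{1-W_{l,a}(t)\}.$$

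In either case, let $\overline F$ be the average of $\widehat F_i$ over the calibration subjects. Define
$$\widehat t=\sup\big(\{0\}\cup\{t:\overline F(t)>\gamma-5\eta\}\big),\qquad \widehat q=\widehat t+5h. \tag{4}$$
The future subject supplies only a history.

## 3 Coverage and width guarantees

Two propositions describe the audit and the calibration statistic. Both assume Assumptions 1–3, together with Assumption 4 when $L=\log m$, and concern the case where (2) holds and $h_0\le1$. Appendices A and B contain their proofs.

**Proposition 1 (Audit).** *For each calibration or future subject $i$,*
$$\mathbb P\{\text{a level is selected and }\|\tau_i-\Pi_n\tau_i\|_\infty>4h\}\le\eta^2. \tag{5}$$
*If $\|\tau_i-\Pi_{n_j}\tau_i\|_\infty\le h_j$ almost surely, then level $j$ passes with probability at least $1-\eta$.*

**Proposition 2 (Calibration).** *Each $\widehat F_i$ uses at most $r$ visits. Let $G(t)$ be the fraction of calibration subjects with $M_i>t$. Given the subjects and an audit that selects a level, with probability at least $1-\eta$,*
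$$G(t+h)-2\eta\le\overline F(t)\le G(t-h)+2\eta\quad\text{for all }t. \tag{6}$$

**Theorem 1 (Coverage without recovery sets).** *Under Assumptions 1–3, and Assumption 4 when $L=\log m$, for every $m$ and $r$,*
$$\mathbb P\{\tau_{m+1}(u)\in\mathcal C(u)\text{ for every }u\in\mathcal U\}\ge1-\gamma.$$

*Proof.* The band can miss only if a level is selected. Since $s_i\ge1$, we have $|S_i-M_i|\le\|\tau_i-\Pi_n\tau_i\|_\infty$. Outside the event in (5), a miss therefore implies $M_{m+1}>\widehat t+h$.

On (6), the definition of $\widehat t$ and right continuity give $G(\widehat t+h)\le\gamma-3\eta$. At most $m'(\gamma-3\eta)+1$ of the $m'+1$ calibration and future scores are then at least $M_{m+1}$. Given the audit, these scores are exchangeable. By the usual rank argument (Vovk et al., 2005), this event has probability at most $\gamma-3\eta+1/m'\le\gamma-2\eta$. The total error is at most $\eta^2+\eta+\gamma-2\eta\le\gamma$. □

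**Remark 1.** Suppose Assumptions 2–3 hold only for a measurable class of subjects of probability $1-\eta_0$, as with unbounded random effects. Then coverage is at least $1-\gamma-\eta_0$. To see this, count only members of the class in the proof of (5), and set $M_i=-\infty$ for the others. The left inequality in (6) persists, because the direct statistic is nonnegative and the signed statistic has nonnegative mean under Assumption 4 alone. The proof above uses no other part of (6).

**Theorem 2 (Adaptive excess width).** *In the setting of Theorem 1, suppose (2) holds and the subjects are independent with law $P$. Suppose $\tau_i\in\Sigma(\beta,H)$ almost surely for some $\beta\in[\beta_0,k]$. Put*
$$\rho=\Big(\frac{\ell^3}{rL}\Big)^{\beta/(2\beta+d)}+(\eta^2mr)^{-\beta_0/(2\beta_0+d)}+\Big(\frac{\ell^3\log m}r\Big)^{1/2}.$$
*There is a constant $C$, depending also on $\beta$ and $H$, such that whenever $C\rho\le1$,*
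$$\mathbb P(\widehat q\le q_P+C\rho)\ge1-\varepsilon.$$
*If the curves are polynomials of degree less than $k$, the first term of $\rho$ can be dropped. The procedure uses neither $\beta$ nor $H$.*

*Proof.* Taylor's theorem and the uniform boundedness of $\Pi_n$ in supremum norm give $\|\tau_i-\Pi_{n_j}\tau_i\|_\infty\le CHn_j^{-\beta}$. By (1), this is at most $h_j$ once $h_j$ exceeds a constant multiple of the first term of $\rho$. Hence some level $j^*\le J$ satisfies the last condition of Proposition 1 and has $10h_{j^*}\le C\rho$. For polynomial curves take $j^*=0$.

Outside an event of probability $4\eta$, the following all hold:

- Level $j^*$ passes, so $h\le h_{j^*}$.
- At most $\eta m'$ calibration subjects have approximation error above $4h$, by (5) and Markov's inequality.
- At most $(\gamma-8\eta)m'$ calibration subjects have $S_i>q_P$, by Hoeffding's inequality and (2).
- The inequalities (6) hold.

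Then $G(q_P+4h)\le\gamma-7\eta$, so $\overline F(t)\le\gamma-5\eta$ for all $t\ge q_P+5h$. Thus $\widehat q\le q_P+10h_{j^*}$. □

For fixed $\varepsilon$ and $L=\log m\le r^{d/(4\beta+d)}$, the first term of $\rho$ dominates the third. The excess is then of order
$$\rho_{m,r}=(r\log m)^{-\beta/(2\beta+d)}+(mr)^{-\beta_0/(2\beta_0+d)}. \tag{7}$$

### 3.1 Limits for arbitrary bands and for recovery sets

The lower bounds hold in a *Gaussian experiment*. Subjects are independent and have no history, with $c_i=0$, $s_i=1$ and $\|\tau_i\|_\infty\le\sigma/4$. At each visit,
$$A_t\sim\operatorname{Bernoulli}(1/2),\qquad Y_t=A_t\tau_i(U_t)+N(0,\sigma^2/16),$$
with independent assignments and errors. The labels $Q_t=2(2A_t-1)Y_t$ satisfy Assumptions 2 and 4.

A procedure may use all raw data, interleave subjects and output a band of any shape. Call it *honest* if it has coverage $1-\gamma$ for every law in this experiment satisfying Assumption 3. Let $\widehat w$ be half the largest width of its band. For our band, $\widehat w=\widehat q$.

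**Theorem 3 (Minimax lower bound).** *Fix $\beta\ge\beta_0$ and $H>0$. There is $c>0$, depending also on $\beta,H,\gamma$, with the following property. If $m\ge3$ and $\log m\le r^{d/(4\beta+d)}$, then for every honest procedure there is a law $P$ on $\Sigma(\beta,H)$, satisfying Assumption 3, under which*
$$\mathbb P(\widehat w\ge q_P+c\rho_{m,r})\ge1/3.$$

**Proposition 3 (Cost of recovery sets).** *In the Gaussian experiment, let a fixed rule map one subject's $r$ visits to a set $\mathcal E_i$ of curves. Suppose $\mathbb P(\tau_i\in\mathcal E_i)\ge3/4$ for every law satisfying Assumption 3. Let $q^+$ be the conformal cutoff of the scores $\sup_{f\in\mathcal E_i}\|f\|_\infty$, with rank error at most $1/4$. When all curves are zero,*
$$\mathbb P\{q^+\ge cr^{-\beta_0/(2\beta_0+d)}\}\ge1-e^{-m/8}.$$

Appendix C proves both statements. As an example, take $d=2$, $\beta_0=1$, $\beta=3$ and $m=r$. Recovery sets cost at least $r^{-1/4}$, while (7) is of order $(r\log r)^{-3/8}$. Even for $\beta=\beta_0$, (7) improves on recovery sets by the unbounded factor $(\log m)^{\beta/(2\beta+d)}$.

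### 3.2 Exogenous visit covariates

Suppose now that the queries cannot be chosen. Given the subject and the past, $U_t$ has a known density $g_t\ge g_0>0$. Constants in the next theorem may depend on all fixed parameters, including $\varepsilon$.

**Theorem 4 (Exogenous design).** *Under Assumptions 1–3, there are $A_0=A_0(d,\beta_0)$ and a cutoff, not depending on $\beta$ or $H$, whose band has coverage at least $1-\gamma$ for all $m,r$. If $m\ge r^{A_0}$, $r$ is sufficiently large, and the subjects are independent with curves in $\Sigma(\beta,H)$ for some $\beta\in[\beta_0,k]$, then*
$$\mathbb P\{\widehat q\le q_P+C(\log r/r)^{\beta/(2\beta+d)}\}\ge1-\varepsilon.$$
*Conversely, fix $A>0$ and take independent uniform queries. For large $r$ and $m\le r^A$, the conclusion of Theorem 3 holds with $(\log r/r)^{\beta/(2\beta+d)}$ in place of $\rho_{m,r}$.*

Appendix D gives the proof. When $m$ is a large power of $r$, choosing the queries thus raises the effective number of visits from $r/\log r$ to $r\log r$.

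## 4 Discussion

Latent-curve calibration does not require recovering the curves. The first term of (7) is the cost of learning the distribution of their scores. The second is the cost of ruling out narrow features that the dictionary would miss, and it depends only on the total number of visits.

Optimality is proved for a fixed slack and in the stated ranges of $m$. Without Assumption 4, the bounds for chosen queries differ by a power of $\log m$. The constants are large, particularly for the signed statistic, and we report no experiments or claims of narrower bands at the sample sizes of current trials. Coverage is marginal over the future subject and history. The population confidence band of Anonymous (2026) is a separate target and is not treated here.

## References

Anonymous (2026). Covariance-robust and conformal bands for longitudinal functional treatment effects. Submission to ICLR 2027.

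Cohen, Y., Goldberger, J., and Tirer, T. (2025). Efficient conformal prediction for regression models under label noise. arXiv:2509.15120.

Einbinder, B.-S., Feldman, S., Bates, S., Angelopoulos, A. N., Gendler, A., and Romano, Y. (2024). Label noise robustness of conformal prediction. *Journal of Machine Learning Research*, 25.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 1079–1105.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23, 1001–1018.

Golovkine, S., Klutchnikoff, N., and Patilea, V. (2022). Learning the smoothness of noisy curves with application to online curve estimation. *Electronic Journal of Statistics*, 16, 1485–1560.

Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. *The Annals of Statistics*, 39, 2383–2409.

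Høyer, P., Mosca, M., and de Wolf, R. (2003). Quantum search on bounded-error inputs. *ICALP*. arXiv:quant-ph/0304052.

Kaul, S. and Gordon, G. J. (2024). Meta-analysis with untrusted data. arXiv:2407.09387.

Lai, L., Poor, H. V., Xin, Y., and Georgiadis, G. (2011). Quickest search over multiple sequences. *IEEE Transactions on Information Theory*, 57, 5375–5386.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Low, M. G. (1997). On nonparametric confidence intervals. *The Annals of Statistics*, 25, 2547–2554.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*. arXiv:1902.04553.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47, 857–883.

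Zheng, M., Zhou, W., and Zhu, S. (2026). Conformal inference for latent variables. arXiv:2608.03607.

## A Local estimation and the audit

### A.1 Estimation within a subject

Let $\phi=(\phi_1,\dots,\phi_p)^\top$ be an orthonormal basis of the polynomials of degree less than $k$ on $[0,1]^d$. Let $\iota_B$ map that cube onto the cell $B$ by scaling and translation. Then
$$(\Pi_n\tau)(\iota_Bx)=\phi(x)^\top\theta_B,\qquad\theta_B=\int\phi(x)\tau(\iota_Bx)\,dx.$$
Bessel's inequality gives $\|\Pi_n\tau\|_\infty\le C\|\tau\|_\infty$.

Query $U_t=\iota_Bx_t$ with $x_t$ uniform. By Assumption 2, the vectors $Q_t\phi(x_t)-\theta_B$ are martingale differences. The average of $b$ of them has mean squared norm at most $p\sigma^2/b$, given the subject and the past. For $h\le1$, Chebyshev's inequality shows that $Ch^{-2}$ visits estimate $\Pi_n\tau$ uniformly on $B$ within $h/2$, with probability at least $15/16$. The same bound holds for estimating $\tau(u)$ by querying $u$ repeatedly. Together these give the audit batch.

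Since $s_i\ge1$, the fitted polynomial also estimates $M_i(\{B\})$ to the same accuracy. If each of $b$ successive estimates fails with conditional probability at most $1/8$, their median fails with probability at most $e^{-b/4}$, by the Azuma–Hoeffding inequality. One cell score can therefore be estimated within $h$, with failure probability $\delta$, from $Ch^{-2}\log(e/\delta)$ visits.

The next lemma is the standard elimination tournament (Feige et al., 1994; Even-Dar et al., 2006).

**Lemma 1 (Maximum over cells).** *For $h\le1$, there is a routine $\operatorname{Est}(\mathcal B,\delta)$ using at most $C|\mathcal B|h^{-2}\log(e/\delta)$ visits whose error exceeds $h$ with conditional probability at most $\delta$.*

*Proof.* Repeat cells to make their number the next power of two. In round $l\ge1$, estimate each survivor within $2^{-l/4}h/24$, with failure probability $2^{-l-2}\delta$. Pair the survivors and keep the one with the larger estimate.

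Consider only the pair containing a currently best survivor. Except with probability $2^{-l-1}\delta$, the best surviving score falls by at most $2^{-l/4}h/12$ in that round. These losses sum to less than $h/2$. Finally, estimate the winner within $h/2$, with failure probability $\delta/2$. Round $l$ costs at most $C|\mathcal B|h^{-2}2^{-l/2}\{l+\log(e/\delta)\}$ visits, which is summable in $l$. □

### A.2 Proof of Proposition 1

Call a subject *bad at level $j$* if the residual $f=\tau-\Pi_{n_j}\tau$ has $\|f\|_\infty>4h_j$.

**A bad subject has a region of large residuals.** The projection preserves constants. After subtracting the value of $\tau$ at one point of a cell, the coefficient vector has norm at most $H_0n_j^{-\beta_0}$. Since $\phi$ is Lipschitz, $f$ is $\beta_0$-Hölder on each cell with a constant $H_1\le CH_0$.

Choose $u_0$ with $|f(u_0)|>4h_j$. The residual integrates to zero on the cell of $u_0$, so it vanishes somewhere in that cell. This forces $(h_j/H_1)^{1/\beta_0}<1/n_j$. Consequently $|f|>3h_j$ on a subset of the cell with volume at least
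$$v_j=(h_j/H_1)^{d/\beta_0}.$$

**The walk finds this region.** At a point of the region, a downward step has conditional probability at most $1/8$. If $X$ is the position of the walk, $7^{-X}$ is then a supermartingale. The walk therefore falls below its starting position with probability at most $1/7$.

Each newly drawn point is thus followed by a new minimum with conditional probability at most $1-6v_j/7$. Ending at or below $-T_j/2$ requires at least $T_j/2$ new minima. Hence a bad subject makes the level fail with probability at least $\pi_j=1-\exp(-3v_jT_j/7)$. Since $T_j\ge crh_j^2$,
$$\pi_j^{-1}\le1+\frac{C}{rh_j^{2+d/\beta_0}}.$$

**Transfer to an unaudited subject.** Let $b$ count the bad subjects among the level-$j$ audit group and subject $i$. Assumption 1 gives
$$\mathbb P(i\text{ is bad and }j\text{ passes})\le\frac{\mathbb E\{b(1-\pi_j)^{b-1}\}}{m_j+1}\le\frac1{(m_j+1)\pi_j}.$$
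The last step holds because $b\pi_j(1-\pi_j)^{b-1}$ is a binomial probability. Summing over levels bounds the probability in (5) by
$$\frac{4(J+1)^2}m+\frac C{mr}\sum_{j\ge0}2^jh_j^{-2-d/\beta_0}.$$
Since $J\le\log_2r$, this is at most $\eta^2$ by (1) and (2).

Finally, suppose $\|f\|_\infty\le h_j$ for every subject. An upward step then has conditional probability at most $1/8$. A walk fails only if more than $T_j/4$ of its steps are upward, which has probability at most $e^{-T_j/32}$. By (1), $me^{-T_j/32}\le1/m\le\eta$. □

## B Proof of Proposition 2

Condition on the subjects and the audit, and write $N=n^d$.

**The direct statistic.** Here $L\le C\ell$, so Lemma 1 and (1) bound the cost by $CNh^{-2}\ell\le r$. By Markov's inequality, with probability at least $1-\eta$, at most $\eta m'$ estimates have error above $h$. This implies (6).

**Cost of the signed statistic.** A run of depth $l$ uses two runs of depth $l-1$ and one further call. Its cost is at most
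$$C\lceil N/4^K\rceil h^{-2}\sum_{a\le l}2^{l-a}(\ell+a)\le C\ell2^l\lceil N/4^K\rceil h^{-2}.$$
The choice of $K$ gives $2^K\asymp L/\ell$. For large $C_0$, the total cost is therefore at most
$$C\ell^2h^{-2}(N2^{-K}+2^K)\le\frac{C\ell^3N}{Lh^2}+\frac{C\ell L}{h^2}\le r.$$

**Its mean.** Under Assumption 4, separate runs are independent given the subject, and runs of equal depth have the same law. Fix $t$ and define
$$a_l(g)=\mathbb P\{\operatorname{Est}(\mathcal B_g,\delta_l)>t\},\qquad x_l(g)=\mathbb E[W_l(t)\mathbf 1\{\text{the run returns }g\}],\qquad p_l=\sum_gx_l(g).$$
Equation (3) gives
$$x_0(g)=4^{-K}a_0(g),\qquad x_l(g)=4(1-p_{l-1})x_{l-1}(g)a_l(g).$$
The map $p\mapsto4p(1-p)$ sends $[0,1]$ into itself. Induction therefore shows that $x_l(g)\ge0$ and $0\le p_l\le\max_ga_l(g)$. In particular,
$$\mathbb E\widehat F_i(t)=1-\prod_{l=0}^K(1-p_l)^R\in[0,1].$$

If $M_i\le t-h$, then $p_l\le\delta_l$, and this mean is at most $R\sum_l\delta_l\le\eta$.

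If $M_i>t+h$, some group $g$ has $a_l(g)\ge1-\delta_l$ for every $l$. Put $y=\prod_{l<K}(1-p_l)$. The $K$ factors of four cancel the initial $4^{-K}$, so
$$p_K\ge x_K(g)=y\prod_{l\le K}a_l(g)\ge y/2.$$
Hence $\prod_{l\le K}(1-p_l)\le y(1-y/2)\le1/2$, and the mean is at least $1-2^{-R}\ge1-\eta$.

Combining the cases gives
$$\mathbf 1\{M_i>t+h\}-\eta\le\mathbb E\widehat F_i(t)\le\mathbf 1\{M_i>t-h\}+\eta. \tag{8}$$

**Its fluctuation.** For a finite sum $f(t)=\sum_a b_a\mathbf 1\{t_a>t\}$ with $t_a\in(-\infty,\infty]$, let $\|f\|_*$ be the least possible value of $\sum_a|b_a|$. A product of two such indicators is another one, so this norm is submultiplicative. Induction in (3) gives $\|W_l\|_*\le8^{2^l-1}$. Thus
$$\|\widehat F_i\|_*\le1+8^{R(2^{K+1}-1)}\le V.$$

Each $\widehat F_i$ is therefore a convex combination of functions $\pm V\mathbf 1\{t_a>t\}$. Choose one such function for each subject, multiply by independent random signs, and sum. After sorting the thresholds, the absolute supremum over $t$ is at most $V$ times the largest absolute partial sum of a simple random walk. Doob's inequality bounds its second moment by $4V^2m'$. Jensen's inequality and symmetrization now give
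$$\mathbb E\sup_t|\overline F(t)-\mathbb E\overline F(t)|^2\le16V^2/m'.$$
Since $V^3\le m$ and $V\ge\eta^{-6}$, the supremum exceeds $\eta$ with probability at most $32\eta^4\le\eta$. Averaging (8) proves (6). □

## C Lower bounds for sequential designs

### C.1 Preliminaries

Fix a smooth function $\psi\ge0$ with maximum one and support inside the open unit cube. For $\beta'\in\{\beta_0,\beta\}$ and $n\ge1$, put
$$N=n^d,\qquad h=c_1n^{-\beta'},\qquad\psi_B=h\,\psi\circ\iota_B^{-1}.$$
For small $c_1$, every sum $\sum_B\theta_B\psi_B$ with $|\theta_B|\le1$ satisfies Assumption 3 and is bounded by $\sigma/4$. It also belongs to $\Sigma(\beta,H)$ when $\beta'=\beta$. Between the curves $0$ and $\pm\psi_B$, one visit contributes Kullback–Leibler divergence at most $\kappa=8h^2/\sigma^2$ if its query lies in $B$, and zero otherwise.

**Lemma 2 (Reduction to testing).** *Let $P_1$ satisfy Assumption 3, be invariant under $\tau\mapsto-\tau$, and have $P_1(\|\tau\|_\infty\ge h)\ge0.95$. If the data laws under $P_0$ and $P_1$ are within $1/10$ in total variation, an honest procedure has $\widehat w\ge h$ with probability at least $1/3$ under $P_0$.*

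*Proof.* A band with $\widehat w<h$ cannot contain both $\tau$ and $-\tau$ when $\|\tau\|_\infty\ge h$. The future curve is independent of the band. Hence $1/4\ge0.475\,\mathbb P_1(\widehat w<h)$, and $\mathbb P_0(\widehat w<h)\le0.53+0.1<2/3$. □

**Lemma 3 (Moment matching).** *Let $x_0$ lie outside $[a,b]$, and let $\tilde x_0$ be its image under the affine map of $[a,b]$ onto $[-1,1]$. Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D\ge1$. There are probability measures on $[a,b]$ and on $[a,b]\cup\{x_0\}$ with equal moments through order $D$, the second giving $x_0$ mass $2/(1+|\mathsf T_D(\tilde x_0)|)$.*

*Proof.* Interpolate at the $D+1$ Chebyshev extrema of $[a,b]$. The Lagrange weights at $x_0$ sum to one and alternate in sign. The values of $\mathsf T_D$ at the extrema also alternate, so the absolute weights sum to $|\mathsf T_D(\tilde x_0)|$. Take the positive weights as the first measure, and the absolute negative weights plus $\delta_{x_0}$ as the second. Normalize their common mass. □

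**Lemma 4 (Complex mixture likelihood).** *Consider any sequential strategy with at most $r$ visits to one subject. Let $\xi_B$ be the likelihood ratio of $\psi_B$ against zero. For complex $z$ with $|z|\le1/2$,*
$$\mathbb E_{\tau=0}\prod_B|1+z(\xi_B-1)|\le\exp(16|z|r\kappa).$$
*The same holds with $-\psi_B$ in place of $\psi_B$.*

*Proof.* For $\xi>0$, define
$$\Phi(\xi)=1+(\operatorname{Re}z)(\xi-1)+8|z|(\xi-1-\log\xi),$$
and write $y=\xi-1$. If $|y|\le1$, then $y-\log(1+y)\ge y^2/4$ and $|1+zy|\le1+(\operatorname{Re}z)y+|z|^2y^2/2$. If $y>1$, then $y-\log(1+y)\ge y/4$ and $|1+zy|\le1+(\operatorname{Re}z)y+2|z|y$. In both cases,
$$\Phi(\xi)\ge|1+zy|\quad\text{and}\quad\Phi(\xi)\ge1/2.$$

A visit to $B$ multiplies the current $\xi_B$ by a factor $\zeta$ with conditional moments $\mathbb E\zeta=1$ and $\mathbb E(-\log\zeta)\le\kappa$. The other ratios do not change. Given the past and the query,
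$$\mathbb E\Phi(\xi_B\zeta)\le\Phi(\xi_B)+8|z|\kappa\le(1+16|z|\kappa)\Phi(\xi_B).$$
The product $\prod_B\Phi(\xi_B)$ starts at one. Iterating over the visits proves the claim. □

### C.2 Proof of Theorem 3

It suffices to obtain each term of (7) separately.

**The term in $mr$.** Take $\beta'=\beta_0$ and $n=\lceil(mr)^{1/(2\beta_0+d)}\rceil$. Under $P_0$, all curves are zero. Some cell $B$ receives at most $mr/N$ visits in $P_0$-expectation. Under $P_1$, let each curve be $\pm\psi_B$ with an independent fair sign.

By convexity and the chain rule, the divergence from the first data law to the second is at most $\kappa mr/N\le8c_1^2/\sigma^2$. For $c_1\le\sigma/20$, Pinsker's inequality bounds the total variation by $1/10$. Lemma 2 applies, with $q_{P_0}=0$ and $h\asymp(mr)^{-\beta_0/(2\beta_0+d)}$.

**The term in $r\log m$.** Take $\beta'=\beta$ and set
$$D=\lceil\log(10m)\rceil,\quad n=\lceil C_2(rD)^{1/(2\beta+d)}\rceil,\quad a=\frac3N,\quad b=\frac{8D^2a}\gamma,\quad z_0=e^2b.$$
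The restriction on $m$ gives $N\ge cC_2^dD^2$. Also, $z_0r\kappa\le CD^2rn^{-2\beta-d}$. For large $C_2$ we therefore have
$$z_0\le1/2,\qquad16z_0r\kappa\le D. \tag{9}$$

Apply Lemma 3 with $x_0=0$. The inequality $\mathsf T_D(1+x)\le e^{D^2x}$ for $x\ge0$ gives $|\mathsf T_D(\tilde x_0)|\le e^{4D^2a/b}\le1+\gamma$. We obtain measures $\mu_0$ and $\mu_1$ with equal moments through order $D$, where $\mu_0\{0\}\ge1-\gamma/2$ and $\mu_1$ is supported on $[a,b]$.

For $v=0,1$, define $P_v$ as follows. Draw $x\sim\mu_v$, then independent $\theta_B\sim\operatorname{Bernoulli}(x)$, and put $\tau=\pm\sum_B\theta_B\psi_B$ with one fair sign. Then $q_{P_0}=0$, and $P_1(\|\tau\|_\infty=h)\ge1-e^{-3}>0.95$.

Switch the subjects from $P_0$ to $P_1$ one at a time. For the subject being switched, the rest of the experiment acts as a randomized query strategy. Fix that subject's sign and any event $E$ of the full data. Its probability given $x$ is $\Gamma(x)$, where
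$$\Gamma(z)=\mathbb E_{\tau=0}\Big[\mathbf 1_E\prod_B\{1+z(\xi_B-1)\}\Big]$$
is a polynomial. Lemma 4, (9) and Cauchy's estimate bound its $l$th coefficient by $e^Dz_0^{-l}$. Moment matching gives
$$\Big|\int\Gamma\,d(\mu_0-\mu_1)\Big|\le e^D\sum_{l>D}(b/z_0)^l\le e^{-D}.$$
The total variation over all $m$ switches is at most $me^{-D}\le1/10$. Lemma 2 applies with $h\asymp(r\log m)^{-\beta/(2\beta+d)}$. □

### C.3 Proof of Proposition 3

Use the first construction of Appendix C.2 with one subject, so that $h\asymp r^{-\beta_0/(2\beta_0+d)}$. Under $P_1$, the recovery score is at least $h$ with probability at least $3/4$. Under $P_0$, it is therefore at least $h$ with probability above $1/2$. The event $q^+<h$ requires at least $3m/4$ of the independent scores to fall below $h$. Hoeffding's inequality bounds its probability by $e^{-m/8}$. □

## D Proof of Theorem 4

### D.1 A moment audit

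Report $\widehat q=\infty$ unless $m\ge r^{A_0}$ and $r$ exceeds a sufficiently large constant independent of $\beta$ and $H$. Use $m_a=\lfloor r^{A_0}/2\rfloor$ subjects for the audit and the rest for calibration. We establish (5) and (6) and exhibit a passing level. The proofs of Theorems 1 and 2 then apply to the cutoff (4).

**Linear functionals.** Write $\Pi^{(l)}=\Pi_{2^l}$ and $l_*=\lceil\beta_0^{-1}\log_2r\rceil$. Assumption 3 gives $\|\tau-\Pi^{(l_*)}\tau\|_\infty\le C/r$. For $l<l_*$, let $\Lambda_l$ be the set of functionals giving the $\phi$-coefficients of $(\Pi^{(l+1)}-\Pi^{(l)})\tau$ on the cells of side $2^{-l-1}$. There are at most $Cr^{d/\beta_0}$ functionals in total. Since the polynomial spaces are nested,
$$c\|(\Pi^{(l+1)}-\Pi^{(l)})\tau\|_\infty\le\max_{\lambda\in\Lambda_l}|\lambda(\tau)|\le\|\tau-\Pi^{(l)}\tau\|_\infty. \tag{10}$$

Each $\lambda\in\Lambda_l$ has the form $\int\chi\tau$ with $\int\chi^2\le2^{(l+1)d}$. Given the subject and earlier visits, $Z_t=Q_t\chi(U_t)/g_t(U_t)$ has mean $\lambda=\lambda(\tau)$ and second moment at most $v_l=\sigma^22^{(l+1)d}/g_0$. Put
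$$e_l=C_3(2^{ld}\log r/r)^{1/2}.$$
For large $C_3$, medians of $O(\log r)$ block means give estimates with $|\tilde\lambda-\lambda|\le e_l$ for all functionals and audit subjects, except with probability $1/r$.

**Powers.** For $D\le r$, let $\widehat{\lambda^D}$ be the average of $Z_{t_1}\cdots Z_{t_D}$ over $t_1<\dots<t_D$. It is unbiased for $\lambda^D$ by iterated conditioning.

Let $E_{a,t}$ be the elementary symmetric polynomial of degree $a$ in $Z_1-\lambda,\dots,Z_t-\lambda$. The martingale recursion $E_{a,t}=E_{a,t-1}+(Z_t-\lambda)E_{a-1,t-1}$ gives $\mathbb EE_{a,r}^2\le\binom rav_l^a$. Moreover,
$$\widehat{\lambda^D}=\sum_{a=0}^D\binom Da\lambda^{D-a}\binom ra^{-1}E_{a,r}.$$
Minkowski's inequality and $\binom ra\ge(r/D)^a$ yield
$$\|\widehat{\lambda^D}\|_{L^2}\le\big(|\lambda|+\sqrt{v_lD/r}\big)^D. \tag{11}$$

**The test.** For $j\le l<l_*$, write $\nu=l-j+1$ and define
$$b=\frac{d/\beta_0+2}{\beta_0},\qquad a_{jl}=4e_j2^{-\nu\beta_0/2},\qquad D_{jl}=2\Big\lceil\frac{b\log_2r}\nu\Big\rceil,\qquad\Psi_j(\tau)=\sum_{l=j}^{l_*-1}\sum_{\lambda\in\Lambda_l}\Big(\frac{\lambda(\tau)}{a_{jl}}\Big)^{D_{jl}}.$$
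Then $\nu D_{jl}\le A_1\log_2r$, where $A_1=2b+4/\beta_0$. Set $A_0=2(dA_1+d/\beta_0)+3$. This exponent does not depend on $C_3$.

Estimate $\Psi_j$ unbiasedly, term by term. Level $j$ passes if both of the following hold:

- Every audit subject has $|\tilde\lambda|\le2e_l$ for all $l\ge j$ and $\lambda\in\Lambda_l$.
- The audit average of $\widehat\Psi_j$ is at most $1/r$.

Select the smallest passing level, and set $\widehat q=\infty$ if there is none.

**Validity of the test.** Condition on the subjects. If some audit subject has $|\lambda|>3e_l$ at a level $l\ge j$, then $j$ can pass only when the median estimates fail. Otherwise, for large $C_3$, (11) bounds the $L^2$ norm of each term of $\widehat\Psi_j$ by
$$(4e_l/a_{jl})^{D_{jl}}\le2^{d\nu D_{jl}}\le r^{dA_1}.$$
By Chebyshev's inequality, the audit averages of $\widehat\Psi_j$ and $\Psi_j$ then differ by at most $1/(2r)$, except with probability $C/r$.

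Thus, outside an event of probability $Cl_*/r$, each passing level has at most $2m_a/r$ audit subjects with $\Psi_j\ge1$. By exchangeability, the probability that this count is so small while a given unaudited subject has $\Psi_j\ge1$ is at most $(2m_a/r+1)/(m_a+1)\le3/r$.

If $\Psi_j(\tau)<1$, then (10) gives
$$\|\tau-\Pi^{(j)}\tau\|_\infty\le C\sum_{l\ge j}a_{jl}+C/r\le C_4e_j.$$
Take $n=2^j$ and $h=C_4e_j$ at the selected level. A union bound over levels proves (5), because $Cl_*/r\le\eta^2$ for large $r$.

For each calibration subject, estimate all coefficients of $\Pi^{(j)}\tau_i$ by medians of block means. For large $C_3$ and $C_4$, the resulting score $\widehat M_i$ is within $h$ of $M_i$ except with probability $\eta^2$. The statistic $\widehat F_i(t)=\mathbf 1\{\widehat M_i>t\}$ satisfies (6), as in the direct case of Appendix B.

**A passing level.** For curves in $\Sigma(\beta,H)$, choose $j<l_*$ with $2^j\asymp(r/\log r)^{1/(2\beta+d)}$ such that
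$$\|\tau-\Pi^{(l)}\tau\|_\infty\le e_j2^{-(l-j)\beta_0}\quad\text{for all }l\ge j.$$
By (10), $|\lambda|\le e_l$ and $|\lambda|/a_{jl}\le2^{-\nu\beta_0/2}$. Hence $\Psi_j\le Cr^{d/\beta_0-b\beta_0}=Cr^{-2}$. The concentration bounds above show that this level passes with probability at least $1-C/r\ge1-\eta$. Its tolerance is of order $(\log r/r)^{\beta/(2\beta+d)}$, which proves the upper bound.

### D.2 The converse

Use the bumps of Appendix C with $\beta'=\beta$ and
$$n=\lceil C_5(r/\log r)^{1/(2\beta+d)}\rceil,\qquad D=\lfloor\log_4(N/3)\rfloor.$$
Apply Lemma 3 to $[-1/2,1/2]$ and $x_0=1$, and symmetrize both measures. Since $\mathsf T_D(2)\le4^D$, this gives a law on $[-1/2,1/2]$ and a law on $[-1,1]$ with the same first $D$ moments, the second placing mass at least $3/N$ on $\{\pm1\}$.

Let $P_0$ and $P_1$ be the corresponding laws of $\sum_B\theta_B\psi_B$ with independent coefficients. Then $q_{P_0}\le h/2$ and $P_1(\|\tau\|_\infty=h)\ge0.95$.

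The ratio $r/N$ exceeds a positive power of $r$. By Chernoff's inequality, with probability $1-o(1)$, no subject has more than $2r/N$ visits in any cell. Condition on such queries and on the assignments. The cells and subjects are independent, and each $\theta_B$ has a sufficient statistic with law $N(\theta_B\sqrt{I_B},1)$, where
$$I_B\le I:=\frac{32rh^2}{\sigma^2N}\le CC_5^{-2\beta-d}\log r.$$

Expand the Gaussian likelihood ratio in Hermite polynomials, the $l$th of which has $L^1$ norm at most $\sqrt{l!}$. Moment matching bounds the total variation for one cell by
$$\sum_{l>D}\frac{I^{l/2}}{\sqrt{l!}}\le\sum_{l>D}(eI/D)^{l/2}.$$
Here $D\ge c\log r$, with $c$ independent of $C_5\ge1$. For large $C_5$, the sum is at most $r^{-A-2}$. Summing over the $mN\le r^{A+1}$ cells gives total variation $o(1)$. Lemma 2 yields $\widehat w\ge q_{P_0}+h/2$ with probability at least $1/3$, and $h\asymp(\log r/r)^{\beta/(2\beta+d)}$. □
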